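\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\X}{\vec{X}}
\newcommand{\e}{\vec{e}}
\newcommand{\f}{\vec{f}}
\newcommand{\g}{\vec{g}}
\newcommand{\om}{\vec{\omega}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Mpar}{M_\parallel}
\newcommand{\Npar}{N_\parallel}
\newcommand{\mpar}{m_\parallel}
\newcommand{\Mperp}{M_\perp}
\newcommand{\Nperp}{N_\perp}
\newcommand{\mperp}{m_\perp}
\numberwithin{equation}{section}

\title{The control of two spheres in Stokes flow by slides and turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

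\begin{document}
\maketitle

\begin{abstract}
A sphere that is forced through a viscous fluid can be used to position a second, passive sphere. Walker, Ishimoto, Gaffney and Moreau concluded that the positions of both are controllable, by computing third-order Lie brackets and evaluating a determinant numerically. In this work, we give a short proof of their result for two rigid, torque-free, non-touching spheres of any radius ratio in unbounded Stokes flow, with exact hydrodynamic interactions. No bracket, determinant or numerical value is computed. Instead, any two configurations are joined by at most seven moves, each under a force that is either parallel or perpendicular to the line of centres. The one near-field fact required, a sign, comes from Descartes' rule of signs, and the Lie algebra rank condition then holds at every state by analyticity. The same moves recover the known results for a sphere and one tracer. Further, a brief separate argument extends the controllability of two tracers in the flow of a fixed Stokeslet to any finite number of tracers at distinct points away from the singularity.
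\end{abstract}

\section{Introduction}
\label{sec:intro}

On the microscale, it is often possible to apply a force to one particle, by optical or magnetic means, but not to its neighbours. Since viscous flows decay slowly, the neighbours move nonetheless, and it is natural to ask whether they can be placed at will.

The basic instance of this question involves two spheres, only one of which is forced. The principal result of \citet{Walker2022} is that this system satisfies the Lie algebra rank condition, and is therefore controllable, on the whole set of non-touching configurations. Their argument computes brackets up to third order and reduces a $6\times6$ determinant to an expression in the mobility coefficients and their derivatives. This expression is then observed to be non-zero in numerical evaluations, for a selection of radius ratios, of the expansions of \citet{Jeffrey1984}. With further brackets and determinants, they also treat a sphere with one tracer, and two tracers in the flow of a fixed Stokeslet.

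Subsequent studies have considered well-separated particles in the far-field approximation. In that setting, \citet{Zoppello2024} established the controllability of one active and up to two passive particles by bracket calculations, whilst \citet{Shum2025} did so by iterating small-amplitude moves that displace a passive particle radially or around the active one. We are not aware of an earlier proof for the exact two-sphere problem that is free of numerical evaluation.

Hence, our main aim is to give such a proof, and to make it simple. Like \citet{Shum2025}, we use radial and angular moves, though ours are of finite size and can be integrated exactly. Each angular move rotates the pair about a fixed pivot, as \citet{Walker2022} found for torque-driven spheres. The main saving is that all of the steering can be done when the spheres are far apart. Of the near field, we then need to know only that an axial force always changes the separation.

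In \S\ref{sec:control}, we recall two standard facts of control theory. In \S\ref{sec:spheres}, we prove the two-sphere theorem. The later sections are not needed for that proof: \S\ref{sec:tracer} reads off the sphere--tracer results, and \S\ref{sec:stokeslet} treats any number of distinct tracers driven by a fixed Stokeslet.

\section{Controllability}
\label{sec:control}

Each system in this work has the driftless form
\begin{equation}
\dot{\X}=\sum_{i=1}^{3} f_i(t)\,\g_i(\X)\,,
\label{eq:affine}
\end{equation}
with real-analytic fields $\g_i$ on an open set $P\subset\R^n$ and piecewise continuous controls $f_i$.

\begin{definition}
The system is \emph{controllable in} $Q\subset P$ if any two states of $Q$ are joined, in any prescribed time $T>0$, by a trajectory that stays in $Q$.
\end{definition}

The duration is immaterial, as the control $c\f(ct)$ traces the same path as $\f(t)$ at $c$ times the speed. We write $[\g,\vec{h}]=(\nabla\vec{h})\g-(\nabla\g)\vec{h}$ for the Lie bracket, $B(\X)$ for the span at $\X$ of the $\g_i$ and all of their iterated brackets, and
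\[
S=\{\X\in P:\dim B(\X)=n\}
\]
for the set on which the rank condition holds. The following results are classical \citep[see][chapter~5]{Agrachev2004}, the second being due to \citet{Nagano1966}.

\begin{theorem}[Rashevski--Chow; Nagano]
\label{thm:classical}
For the analytic system \eqref{eq:affine}:
\begin{enumerate}
\item[(i)] the system is controllable in every connected open subset of $S$;
\item[(ii)] $P$ is partitioned into connected immersed submanifolds, called leaves, whose tangent space at each point $\X$ is $B(\X)$.
\end{enumerate}
\end{theorem}

A trajectory stays in one leaf, since the $\g_i$ are tangent to the leaves. Thus, (ii) has two consequences. First, $\dim B$ is constant along trajectories. Second, if the system is controllable in $P$, then $P$ is a single leaf, so that $S=P$.

\section{Finite size spheres}
\label{sec:spheres}

\subsection{Geometry and hydrodynamics}

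Consider two rigid no-slip spheres, of radii $1$ and $\lambda>0$ and centres $\x_1$ and $\x_2$, in an unbounded Stokes fluid that is at rest at infinity. The first is subject to a force $\f(t)\in\R^3$, the second is force-free, and both are torque-free. Writing $\x_2-\x_1=r\e$ with $\norm{\e}=1$, the state space is $P=\{(\x_1,\x_2)\in\R^6:r>1+\lambda\}$. If $\f_\parallel$ and $\f_\perp$ are the parts of $\f$ parallel and perpendicular to $\e$, then linearity and symmetry give
\begin{equation}
\dot{\x}_1=\Mpar\f_\parallel+\Mperp\f_\perp\,,\qquad
\dot{\x}_2=\Npar\f_\parallel+\Nperp\f_\perp\,,
\label{eq:system}
\end{equation}
where the mobility coefficients depend only on $r$ for a given $\lambda$. With $\mpar=\Mpar-\Npar$ and $\mperp=\Mperp-\Nperp$, the relative motion is
\begin{equation}
\dot r\,\e=-\mpar\f_\parallel\,,\qquad r\,\dot{\e}=-\mperp\f_\perp\,.
\label{eq:relative}
\end{equation}

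We use three standard properties of the grand mobility tensor, which maps the forces and torques on both spheres to their velocities. First, it is symmetric and positive definite \citep{Kim2005}. Second, it is analytic in $r$, for a reason recalled in appendix~\ref{app:mobility}. Third, distant spheres interact through a Stokeslet at leading order \citep{Jeffrey1984,Kim2005}: in units for which the first sphere alone has unit mobility,
\begin{equation}
\Mpar,\,\Mperp=1+O(r^{-2})\,,\qquad
\mpar=1-\frac{3}{2r}+O(r^{-2})\,,\qquad
\mperp=1+O(r^{-1})
\label{eq:far}
\end{equation}
as $r\to\infty$.

\subsection{Establishing controllability}

Call a motion a \emph{slide} if $\f_\perp=\vec0$ throughout, and a \emph{turn} if $\f_\parallel=\vec0$ throughout.

\begin{theorem}
\label{thm:main}
For every $\lambda>0$, the two-sphere system \eqref{eq:system} is controllable in $P$, with any two states joined by at most four slides and three turns. Moreover, $S=P$, so that the system is also controllable in every connected open subset of $P$.
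\end{theorem}

The proof has a kinematic part and a hydrodynamic part.

\subsubsection{Slides and turns}

\begin{lemma}
\label{lem:moves}
Let the coefficients of \eqref{eq:system} be analytic, with $\mpar\neq0$, on an open interval $J$ of separations. Let $A$ be a primitive of $\Mpar/\mpar$ on $J$ and, wherever $\mperp\neq0$, set
\[
h(r)=A(r)-\frac{r\Mperp(r)}{\mperp(r)}\,.
\]
If $h(r_1)\neq h(r_2)$ for two such separations $r_1,r_2\in J$, then the system is controllable in $\{r\in J\}$.
\end{lemma}

\begin{proof}
Describe the state by $r$, $\e$ and the point $\vec p=\x_1+A(r)\e$.

A slide fixes $\e$ and realises any smooth history $r(t)\in J$, by means of the force $\f=-\dot r\e/\mpar$. Then $\dot{\x}_1=-A'(r)\dot r\e$, so that \emph{a slide does not move $\vec p$}.

A turn fixes $r$ and, if $\mperp(r)\neq0$, realises any smooth history $\e(t)$, by means of the force $\f=-r\dot{\e}/\mperp$. Then $\dot{\vec p}=h(r)\dot{\e}$, so that \emph{a turn from $\e'$ to $\e''$ moves $\vec p$ by $h(r)(\e''-\e')$}.

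Now start from separation $r_1$ and direction $\e$. Turn to $\e'$, slide to $r_2$, turn to $\e''$, slide to $r_1$, and turn back to $\e$. This loop restores $r$ and $\e$, and moves $\vec p$ by
\begin{equation}
\bigl(h(r_2)-h(r_1)\bigr)(\e''-\e')\,.
\label{eq:loop}
\end{equation}
Every vector of length at most $2$ is a difference of two unit vectors. Hence, one loop gives any displacement of length at most $2|h(r_2)-h(r_1)|$, and repeated loops give any displacement at all. To reach a target, slide to $r_1$, perform loops, turn to the target direction, and slide to the target separation. Choosing the total displacement of the loops sets the final value of $\vec p$.
\end{proof}

\subsubsection{The sign of the axial mobility}

If $\mpar$ vanished at some separation, then \eqref{eq:relative} would hold the spheres at that separation for ever. Thus, any proof of Theorem~\ref{thm:main} must exclude this possibility. We use the five-dimensional view of axisymmetric flow \citep{Weinstein1953,Payne1960} and an inversion that makes the spheres concentric. Together, these are a form of the bispherical separation of variables of \citet{Stimson1926}, but we will not need to solve for the flow.

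\begin{lemma}
\label{lem:sign}
For every $\lambda>0$ and $r>1+\lambda$, we have $\mpar(r)>0$.
\end{lemma}

\begin{proof}
By continuity and \eqref{eq:far}, it suffices to rule out $\Mpar=\Npar$. Suppose that this equality holds, and apply the forces $-\e$ and $\e$ to the first and second spheres, with no torques. The flow $\vec u$ is axisymmetric without swirl. By symmetry of the mobility tensor, the first sphere has velocity $(\Npar-\Mpar)\e=\vec0$. By positive definiteness, the velocity of the second is a positive multiple of $\e$, which we rescale to $\e$. The total force is zero, so that $\vec u=O(\norm{\x}^{-2})$ at infinity. We show that no such flow exists.

\medskip\noindent\emph{Step 1: a biharmonic function.}
Extend $\vec u$ into the spheres by their velocities, obtaining a Lipschitz, divergence-free field. In cylindrical coordinates $(\rho,z)$ about the line of centres, let
\[
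w(\rho,z)=2\int_0^1 u_z(\sigma\rho,z)\,\sigma\,\dd\sigma
\]
be the mean axial velocity over a coaxial disc of radius $\rho$, so that $\psi=\rho^2w/2$ is the Stokes stream function. Then $w=0$ in the first sphere and $w=1$ in the second. Also, $w$ is Lipschitz, and it is $C^1$ off the axis because $\vec u$ is continuous. The flux through the disc equals that through the smaller cap of $\norm{\x}=\mathrm{const.}$ with the same rim. This cap has area at most $2\pi\rho^2$, so that $w=O(\norm{\x}^{-2})$.

In the fluid, the Stokes equations give $E^2E^2\psi=0$, where $E^2=\partial_\rho^2-\rho^{-1}\partial_\rho+\partial_z^2$. We have
\[
E^2(\rho^2w)=\rho^2\bigl(\partial_\rho^2+3\rho^{-1}\partial_\rho+\partial_z^2\bigr)w\,,
\]
and the operator on the right is the axisymmetric Laplacian of $\R^5$. We therefore regard $w$ as an axisymmetric function of $\x\in\R^5$. It is biharmonic outside two balls, including on the axis, where it is smooth and even in $\rho$.

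\medskip\noindent\emph{Step 2: inversion.}
Two disjoint spheres have a common pair of inverse points, one inside each. Choose the origin and the unit of length so that these are $-\e$, in the first sphere, and $\vec0$, in the second. The spheres are then the level sets $\norm{\x+\e}/\norm{\x}=R_1$ and $R_2$, with $0<R_1<1<R_2$. Define
\[
\y=\e+\frac{\x}{\norm{\x}^2}\,,\qquad W(\y)=\norm{\x}\,w(\x)\,.
\]
Since $\norm{\y}=\norm{\x+\e}/\norm{\x}$ and $\norm{\y-\e}=1/\norm{\x}$,
\begin{equation}
W=0\quad\text{for }\norm{\y}\leq R_1\,,\qquad
W=\frac{1}{\norm{\y-\e}}\quad\text{for }\norm{\y}\geq R_2\,.
\label{eq:data}
\end{equation}
The Kelvin transform $w\mapsto\norm{\vec\eta}^{4-d}w(\vec\eta/\norm{\vec\eta}^2)$ preserves biharmonicity in $\R^d$ \citep{Gazzola2010}. Taking $d=5$ and $\vec\eta=\y-\e$, we see that $W$ is biharmonic in the shell $R_1<\norm{\y}<R_2$, except perhaps at $\y=\e$, the image of infinity. There, $W=O(\norm{\y-\e})$. This singularity is removable, because cutting off a test function within a distance $\varepsilon$ of $\e$ changes the weak form of the equation by $O(\varepsilon\cdot\varepsilon^{-4}\cdot\varepsilon^{5})$. Thus, $W$ is smooth and biharmonic in the whole shell, and
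\begin{equation}
W(\e)=0\,.
\label{eq:zero}
\end{equation}

\medskip\noindent\emph{Step 3: every mode is positive.}
Write $R=\norm{\y}$ and $s=\y\cdot\e/R$. The zonal harmonics in $\R^5$ are the Gegenbauer polynomials $C_k$, $k\geq0$, given by Rodrigues' formula
\[
(1-s^2)\,C_k(s)=\Bigl(-\frac{\dd}{\dd s}\Bigr)^{k}(1-s^2)^{k+1}\,.
\]
They are orthogonal with weight $1-s^2$, and $C_k(1)=2^k(k+1)!>0$. Define
\[
V_k(R)=R^{-k}\int_{-1}^{1}W(R,s)\,C_k(s)\,(1-s^2)\,\dd s\,,
\]
which is $C^1$ for $R>0$ because $W$ is locally Lipschitz and is $C^1$ off the axis. By \eqref{eq:data}, $V_k=0$ for $R\leq R_1$. For $R\geq R_2$, integrating by parts $k$ times gives
\[
V_k(R)=(2k-1)!!\int_{-1}^{1}\frac{(1-s^2)^{k+1}}{(1-2sR+R^2)^{k+1/2}}\,\dd s\,,
\]
with $(-1)!!=1$. The integrand is positive and, as $R>1$, has a negative $R$-derivative. Hence,
\begin{equation}
V_k(R_1)=V_k'(R_1)=0\,,\qquad V_k(R_2)>0>V_k'(R_2)\,.
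\label{eq:ends}
\end{equation}

In the shell, the degree-$k$ mode of a biharmonic function is a combination of $R^k$, $R^{k+2}$, $R^{-k-1}$ and $R^{-k-3}$. Thus, on $[R_1,R_2]$, the derivative $V_k'$ is a non-zero combination of just three powers of $R$. By Descartes' rule of signs, it has at most two zeros there.

Suppose that $V_k(R_0)=0$ for some $R_0\in(R_1,R_2)$. By \eqref{eq:ends}, $V_k'$ would vanish at $R_1$, at a point of $(R_1,R_0)$ by Rolle's theorem, and at an interior maximum of $V_k$ on $[R_0,R_2]$. That is one zero too many, so $V_k>0$ on $(R_1,R_2]$. In particular, $V_k(1)>0$ for every $k$.

Finally, $W$ is smooth on the unit sphere, so that its expansion in harmonics converges uniformly there. At the point $\e$, this gives
\[
W(\e)=\sum_{k=0}^{\infty}\frac{V_k(1)\,C_k(1)}{\int_{-1}^1C_k(s)^2(1-s^2)\,\dd s}>0\,,
\]
which contradicts \eqref{eq:zero}.
\end{proof}

\subsubsection{Control in seven moves}

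\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sign}, we may take $J=(1+\lambda,\infty)$ in Lemma~\ref{lem:moves}. For large $r$, \eqref{eq:far} gives $\mperp>0$, $A=r+\frac32\log r+O(1)$ and $r\Mperp/\mperp=r+O(1)$. Therefore,
\begin{equation}
h(r)=\tfrac32\log r+O(1)\,,
\label{eq:log}
\end{equation}
which is not constant, and the system is controllable in $P$. Indeed, as $h$ is unbounded, a single loop \eqref{eq:loop} suffices if $r_2$ is large enough. Merging its last turn with the turn to the target direction leaves four slides and three turns. Theorem~\ref{thm:classical}(ii) now gives $S=P$, and Theorem~\ref{thm:classical}(i) gives the final assertion.
\end{proof}

\section{The tracer limit}
\label{sec:tracer}

When the passive sphere is replaced by a tracer, \eqref{eq:system} holds on $P=\{r>1\}$ with $\Mpar=\Mperp=1$. Both results of \citet{Walker2022} for this system follow from Lemma~\ref{lem:moves} and Theorem~\ref{thm:classical}(ii).

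If the tracer is advected by the exact flow around the translating sphere, then
\[
\mpar=1-\frac{3}{2r}+\frac{1}{2r^3}=\frac{(r-1)^2(2r+1)}{2r^3}>0\,,\qquad
\mperp=1-\frac{3}{4r}-\frac{1}{4r^3}\,,
\]
and \eqref{eq:log} holds as before. Thus, the system is controllable in $P$, and $S=P$.

If only the Stokeslet is retained, then $\mpar=1-3/(2r)$ and $\mperp=1-3/(4r)$, so that we may take
\[
h(r)=r+\tfrac32\log\bigl|r-\tfrac32\bigr|-\frac{4r^2}{4r-3}\,.
\]
This is unbounded on either side of $r=3/2$. Hence, the system is controllable in each of $\{1<r<3/2\}$ and $\{r>3/2\}$. The control fields, and so all of their brackets, are tangent to the hypersurface $r=3/2$ by \eqref{eq:relative}. Therefore, $S=\{\X\in P:r\neq3/2\}$.

\section{Tracers in Stokeslet flow}
\label{sec:stokeslet}

\subsection{Geometry and hydrodynamics}

Consider $N$ tracers at points $\x_k\neq\vec0$ of $\R^3$, advected by a Stokeslet of strength $\f(t)$ that is fixed at the origin:
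\begin{equation}
\dot{\x}_k=\frac{\f}{\norm{\x_k}}+\frac{(\f\cdot\x_k)\,\x_k}{\norm{\x_k}^3}\,,\qquad k=1,\dots,N\,.
\label{eq:stokeslet}
\end{equation}
The analytic change of coordinates $\y=\x/\norm{\x}^{1/2}$ straightens the streamlines, since
\[
\dot{\y}_k=\frac{1}{\norm{\x_k}^{1/2}}\left(\dot{\x}_k-\frac{(\x_k\cdot\dot{\x}_k)\,\x_k}{2\norm{\x_k}^2}\right)=\frac{\f}{\norm{\y_k}^{3}}\,.
\]
Let $\mathfrak L$ be the Lie algebra generated by the fields $\g_{\f}(\y)=\norm{\y}^{-3}\f$ on $\R^3\setminus\{\vec0\}$, with $\f$ constant. In these coordinates, $B(\X)=\{(\vec v(\y_1),\dots,\vec v(\y_N)):\vec v\in\mathfrak L\}$.

\subsection{Establishing controllability}

The case $N=2$ of the next theorem was obtained by \citet{Walker2022}, by intersecting the zero sets of three determinants. We borrow from ensemble control the device of generating polynomials by brackets of rotations \citep{Li2006}. We also follow \citet{Shum2025} in making the distances of the particles from the forcing unequal, so that they rotate at different rates.

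\begin{theorem}
\label{thm:tracers}
For every $N\geq1$, the set $S$ of the system \eqref{eq:stokeslet} consists precisely of the configurations of pairwise distinct non-zero points, and the system is controllable in $S$.
\end{theorem}

\begin{proof}
For constant vectors $\f,\f',\om,\om'$ and functions $\alpha,\beta$ of $\norm{\y}$ alone,
\[
[\g_{\f},\g_{\f'}]=-3\norm{\y}^{-8}(\f\times\f')\times\y\,,\qquad
[\alpha\,\om\times\y,\ \beta\,\om'\times\y]=-\alpha\beta\,(\om\times\om')\times\y\,.
\]
Hence, $\mathfrak L$ contains $\vec v=q(\norm{\y}^{-8})\,\om\times\y$ for every $\om$ and every polynomial $q$ with $q(0)=0$.

Suppose first that the radii $\norm{\y_l}$ are distinct, and fix $k$. By Hermite interpolation, we may choose such a $q$ with $q=\delta_{kl}$ and $q'=0$ at each $\norm{\y_l}^{-8}$. A bracket involves only values and first derivatives, and $[\g_{\f},\om\times\y]=\norm{\y}^{-3}\om\times\f$. Thus, $[\g_{\f},\vec v]$ equals $\norm{\y_k}^{-3}\om\times\f$ at $\y_k$ and vanishes at every other tracer. As $k$ and $\om\times\f$ are arbitrary, $\dim B=3N$.

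Now suppose only that the points are distinct, and apply a constant $\f$ that is orthogonal to none of the differences $\y_k-\y_l$, $k\neq l$. For any pair with equal radii, we initially have
\[
\frac{\dd}{\dd t}\bigl(\norm{\y_k}^2-\norm{\y_l}^2\bigr)=2\norm{\y_k}^{-3}\f\cdot(\y_k-\y_l)\neq0\,.
\]
All of the radii are therefore distinct a short time later. Since $\dim B$ is constant along trajectories, the initial state lies in $S$.

Conversely, if two tracers coincide, then every element of $B(\X)$ has two equal blocks, so that $\X\notin S$. Thus, $S$ is the complement in $\R^{3N}$ of finitely many subspaces of codimension three. It is open and connected, and Theorem~\ref{thm:classical}(i) applies.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have seen that the controllability of two spheres in unbounded Stokes flow rests on two facts. An axial force always changes the separation, so that the spheres can be drawn apart and brought back together. Once they are apart, the $1/r$ decay of the Stokeslet produces the logarithm in \eqref{eq:log}, and turns made at different separations fail to cancel. The loop \eqref{eq:loop} takes the place of the brackets and determinant of \citet{Walker2022}, and Lemma~\ref{lem:sign} takes the place of their numerical evaluation. In particular, no lubrication theory, no derivative of a mobility coefficient and no near-field value of a transverse coefficient is needed.

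The rank condition $S=P$ is the property from which \citet{Walker2022} deduce small-time local controllability and the approximate following of paths, so these consequences hold for every radius ratio. We have bypassed, rather than proved, their numerical observation that six particular brackets of order at most three are independent at every separation. Nor have we addressed torque control or efficiency, and the seven-move construction may call for very large separations. Whether Lemma~\ref{lem:sign} has a useful counterpart for three or more finite spheres, or near a wall, remains a question for future work.

\appendix
\section{Mobility coefficients}
\label{app:mobility}

For completeness, we recall why the mobility tensor is analytic in $r>1+\lambda$. The argument is that of \citet[\S3.1]{Alouges2013}, who state it for equal spheres.

Fix $\e$, and parametrise both surfaces by the unit sphere $\Sigma$. Let $H$ be the space of pairs of force densities in $H^{-1/2}(\Sigma)^3$ whose normal components each have zero mean. The Stokes single-layer operator $\mathcal V_r:H\to H^*$ is bounded and coercive, and hence invertible \citep[see][]{Hsiao2008}. Its two self-interaction blocks do not depend on $r$. The other two have kernel $\mathsf G(r\e+\lambda\vec\sigma'-\vec\sigma)$, where $\mathsf G$ is the Stokeslet and $\vec\sigma,\vec\sigma'\in\Sigma$. For $r>1+\lambda$, the argument of $\mathsf G$ stays away from zero on the compact set $\Sigma\times\Sigma$. The kernel therefore extends holomorphically to nearby complex $r$, smoothly in $\vec\sigma$ and $\vec\sigma'$. Thus, $\mathcal V_r$ is analytic in $r$, and so is $\mathcal V_r^{-1}$ by the Neumann series.

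The map $L:H\to\R^{12}$ that returns the force and torque on each sphere does not depend on $r$. Hence, the resistance tensor $L\mathcal V_r^{-1}L^*$ is analytic. It is positive definite, so that its inverse, the mobility tensor, is analytic too.

\end{document}
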